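\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Optimal rates for discretized Monge-Amp\`ere equations]{Optimal convergence rates for discretized Monge-Amp\`ere equations with arbitrary source measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The second boundary value problem for the Monge-Amp\`ere operator can be solved numerically by replacing the right-hand side $\mu$ with point masses on a mesh of size $h$. Berman showed that the $H^1$-error is $O(h^{1/2^n})$, for an arbitrary measure $\mu$ and a target density $g$ bounded from below on a convex domain in $\R^n$. We determine the optimal exponent. Under these hypotheses it is $1/(2n)$. It increases with the integrability of $g$ and equals $1/4$, in every dimension, for $g\in L^q$ with $q\geq n-1$. For log-concave $g$ it is $1/2$. In each case the optimal exponent in the uniform norm is twice as large. In particular, for constant $g$ the uniform error is $O(h\log(1/h))$ for every $\mu$, and the logarithm is necessary when $n\geq3$. The dependence on the dimension is traced to Whitney's counterexample to Sard's theorem.
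\end{abstract}
\maketitle

\section{Introduction}

Optimal transport with quadratic cost is governed by the second boundary value problem for a Monge-Amp\`ere equation. One of the oldest ways of solving this problem is to replace the right-hand side by finitely many point masses. This leads to \emph{semi-discrete optimal transport}, for which fast algorithms are available \cite{KMT}. The scheme makes sense however singular the right-hand side is, and the first error estimate in that generality is due to Berman \cite{Be}. His exponent decays exponentially with the dimension. Later stability results improve it, but the exponents they give for this error still tend to zero. The aim of this paper is to find the true exponent, and to decide when it has to depend on the dimension.

\subsection{Background}

Let $n\geq2$. Fix bounded domains $X$ and $Y$ in $\R^n$, with $Y$ convex, and a probability measure
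\begin{equation}\label{eq:nu}
\nu=1_Y\,g\,dy,\qquad g\geq\delta>0.
\end{equation}
Let $\mu$ be any probability measure on $\bar X$. By Brenier's theorem \cite{Br} there is a convex function $\psi$ on $Y$, unique up to a constant, with $(\nabla\psi)_*\nu=\mu$. Its Legendre transform
\[
\phi(x):=\sup_{y\in Y}\big(x\cdot y-\psi(y)\big)
\]
is the solution, in the sense of Alexandrov, of
\begin{equation}\label{eq:MA}
g(\nabla\phi)\det(\nabla^2\phi)\,dx=\mu,\qquad \partial\phi(\R^n)\subset\bar Y
\end{equation}
(see \cite[Lemma 2.2]{Be}). Solutions are normalized by $\int_X\phi\,dx=0$. When $\mu$ has a density, $T^\nu_\mu:=\nabla\phi$ is the optimal transport map from $\mu$ to $\nu$.

\subsubsection{The semi-discrete scheme}
Partition $\bar X$ into Borel cells $C_1,\dots,C_N$ of diameter at most $h\leq1/2$, choose points $x_i\in C_i$ and put
\[
\mu_h:=\sum_i\mu(C_i)\,\delta_{x_i}.
\]
Let $\phi_h$ be the solution of \eqref{eq:MA} with right-hand side $\mu_h$. As in \cite{Be} we write $\|u\|_{H^1(X)}:=\|\nabla u\|_{L^2(X,dx)}$.

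\subsection{Convergence rates}

For $1\leq q\leq\infty$ set
\[
\alpha=\alpha(n,q):=\min\Big\{\frac12,\ \frac{q}{q+n-1}\Big\}.
\]
The constants in the next two theorems depend only on $n$, on $\delta$, on upper bounds for the diameters $d(X)$ and $d(Y)$ and on a lower bound for the volume $|Y|$. In the first theorem they also depend on $q$ and on an upper bound for $\|g\|_{L^q}$.

\begin{thm}[General case]\label{thm:general}
Let $g\in L^q(Y)$. The following holds for every probability measure $\mu$ and every discretization.
\begin{enumerate}
\item If $q>n-1$, then
\[
\|\phi_h-\phi\|_{L^\infty(X)}\leq Ch^{1/2},\qquad \|\phi_h-\phi\|_{H^1(X)}\leq Ch^{1/4}.
\]
\item If $q<n-1$ or $q=1$, then
\[
\|\phi_h-\phi\|_{L^\infty(X)}\leq Ch^{\alpha}\log(1/h),\qquad \|\phi_h-\phi\|_{H^1(X)}\leq Ch^{\alpha/2}.
\]
\end{enumerate}
\end{thm}

The case $q=1$ assumes nothing beyond \eqref{eq:nu}. It is exactly the setting of \cite[Theorem 1.2]{Be}, and it replaces $h^{1/2^n}$ by $h^{1/(2n)}$. In the borderline case $q=n-1>1$ one obtains every exponent below $1/2$ in the uniform norm, and below $1/4$ in $H^1$, by decreasing $q$.

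\begin{thm}[Log-concave case]\label{thm:logconcave}
Assume that $g$ is log-concave, for example constant. Then, for every $\mu$ and every discretization,
\[
\|\phi_h-\phi\|_{L^\infty(X)}\leq Ch\log(1/h),\qquad \|\phi_h-\phi\|_{H^1(X)}\leq C\big(h\log(1/h)\big)^{1/2}.
\]
\end{thm}

Thus the rate $h^{1/2}$, obtained in \cite[Theorem 1.1]{Be} for uniformly convex solutions, holds up to a logarithm for all solutions. Every exponent above is optimal.

\begin{thm}[Sharpness]\label{thm:sharp}
Discretize on the uniform cubical grid with cells of diameter $h$ and nodes at the centers. In each of the following cases there are a ball $X$, a box $Y$ and $c>0$ such that, for all small $h$, each of the stated inequalities holds for some $\mu$ and some density $g\geq c$ of the stated kind.
\begin{enumerate}
\item With $g\leq1/c$:
\[
\|\phi_h-\phi\|_{L^\infty(X)}\geq ch^{1/2},\qquad \|\phi_h-\phi\|_{H^1(X)}\geq ch^{1/4}.
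\]
\item With $\|g\|_{L^q}\leq1/c$, where $1\leq q<n-1$ and $\eta>0$ are given:
\[
\|\phi_h-\phi\|_{L^\infty(X)}\geq ch^{\alpha+\eta},\qquad \|\phi_h-\phi\|_{H^1(X)}\geq ch^{\alpha/2+\eta}.
\]
If $q=1$ and $n\geq4$, one can take $\eta=0$.
\item With $g$ constant: $\|\phi_h-\phi\|_{H^1(X)}\geq ch^{1/2}$ and, if $n\geq3$,
\[
\|\phi_h-\phi\|_{L^\infty(X)}\geq ch\log(1/h).
\]
\end{enumerate}
\end{thm}

The proof produces two measures with the same cell masses whose solutions are this far apart. Hence the same lower bounds apply to any method that sees $\mu$ only through the numbers $\mu(C_i)$.

The examples depend on $h$, so optimality refers to estimates that are uniform over the data, like those above and the one in \cite[Theorem 1.2]{Be}. Apart from the uniform estimate in Theorem \ref{thm:logconcave} for $n\geq3$, we do not decide whether the logarithmic factors are needed.

\subsection{Quantitative stability with respect to the source measure}

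Recall that $W_\infty(\mu_0,\mu_1)\leq h$ means that some coupling of $\mu_0$ and $\mu_1$ is concentrated on pairs at distance at most $h$. Since $W_\infty(\mu,\mu_h)\leq h$, Theorems \ref{thm:general} and \ref{thm:logconcave} are special cases of the following result.

\begin{thm}\label{thm:stab}
Let $\mu_0$ and $\mu_1$ be probability measures on $\bar X$ with $W_\infty(\mu_0,\mu_1)\leq h\leq1/2$, and let $\phi_0$ and $\phi_1$ be the corresponding solutions. Then the estimates of Theorems \ref{thm:general} and \ref{thm:logconcave} hold for $\phi_1-\phi_0$.
\end{thm}

For instance, if $g$ is bounded, then in all dimensions
\[
\|T^\nu_{\mu_0}-T^\nu_{\mu_1}\|_{L^2(X,dx)}\leq C\,W_\infty(\mu_0,\mu_1)^{1/4}.
\]

\subsection{Proofs by level sets}

Let $v=\psi_1-\psi_0$ be the difference of the Legendre transforms. Start from a random point of $Y$, transport it to $\mu_0$, move it by at most $h$ to $\mu_1$, and transport it back. This step preserves $\nu$, so on average it leaves every function of $v$ unchanged. It lowers $v$ wherever $v$ is steep. It can raise $v$ only by jumping along a segment on which $\psi_0$ is almost affine, and then by at most $h$ times the length of the jump. Balancing gains and losses gives our key inequality, Proposition \ref{prop:key}. A slicing argument shows that long jumps are rare on a set of small capacity, and this is where the threshold $q=n-1$ comes from. An iteration of De Giorgi type then gives Theorem \ref{thm:general}.

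The examples follow the same picture. A large density allows $v$ to climb through a long chain of parallel needle-shaped cells. In a cross-section the chain follows a snowflake curve, along which $v$ increases although its gradient almost vanishes. This is Whitney's phenomenon \cite{Wh}.

For Theorem \ref{thm:logconcave} we start from the $L^2$-estimate for the linearized equation found by Letrouit and Manole \cite{LM}. We pass to the uniform norm by partial balayage \cite{GS}. It takes the place of the Calder\'on-Zygmund decomposition, much as in recent work on weak type bounds for Riesz transforms.

\subsection{Comparison with previous results}

Berman deduced the rate $h^{1/2^n}$ from an inequality of B\l ocki \cite{Bl} in K\"ahler geometry. Error estimates assuming an upper bound on $\nabla^2\phi$ were given by Li and Nochetto \cite{LN}.

Most subsequent work concerns the inverse map $\nabla\psi$ and its potential $\psi$, measured in $L^2(\nu)$, where dimension-free exponents were first found in \cite{MDC}. For $g$ bounded above and below, Delalande and M\'erigot \cite{DM} proved $\|v\|_{L^2(\nu)}\leq CW_1^{1/2}$, for $v$ of mean zero. M\'erigot \cite{Me} obtained the sharp bound $CW_1^{1/4}$ for $\|\nabla v\|_{L^2(\nu)}$. The estimate $\|v\|_{L^2(\nu)}\leq CW_2$ appears in \cite{OA} for constant $g$ and in \cite{LM} for log-concave $g$.

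The passage from $\psi$ to $\phi$ goes through the uniform norm, and interpolation costs a factor depending on $n$ \cite[Section 4.3]{Be}. Together with Berman's reduction to constant $g$, these results give the second column of the following table of $H^1$-exponents.
\[
\begin{array}{l|c|c}
\text{density }g\geq\delta & \text{previous} & \text{optimal}\\ \hline
\text{integrable} & \max\{2^{-n},1/(2n+4)\} & 1/(2n)\\
\text{bounded} & \max\{2^{-n},1/(2n+4)\} & 1/4\\
\text{log-concave} & 1/(n+2) & 1/2
\end{array}
\]
Like \cite{CDM,Me,WW}, we use that a convex function has, on average, a second order Taylor remainder. Lemma \ref{lem:omega} is a version of this fact that is adapted to level sets.

\subsection{Organization}

Section \ref{sec:prel} collects preliminaries on convex functions and capacity. The general case of Theorem \ref{thm:stab} is proved in Section \ref{sec:general} and the log-concave case in Section \ref{sec:log}. The examples are constructed in Section \ref{sec:sharp}.

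\section{Preliminaries}\label{sec:prel}

After translations, $0\in X$ and $0\in Y$. Put $R:=d(X)$. The letters $C$ and $c$ denote positive constants with the dependence stated in the introduction. The domain $Y$ contains a ball of radius $c$ and is bi-Lipschitz to the unit ball with constant $C$. So the Poincar\'e, trace and extension theorems in $W^{1,1}(Y)$ hold with such constants \cite{EG}. We write $y=(t,y')\in\R\times\R^{n-1}$ and $x=(x_1,x')$.

\subsection{Convex analytic notions}

Let $\phi_i,\psi_i$ correspond to $\mu_i$, for $i=0,1$. Extend $\psi_i$ to a convex $R$-Lipschitz function on $\R^n$, and set
\[
u:=\phi_1-\phi_0,\qquad v:=\psi_1-\psi_0.
\]
The definition of $\phi_i$ gives $-\sup_Yv\leq u\leq-\inf_Yv$. It also gives $u(\nabla\psi_1(y))\leq-v(y)\leq u(\nabla\psi_0(y))$ for almost every $y\in Y$. Hence
\begin{equation}\label{eq:osc}
\osc_Xu=\osc_{\R^n}u=\osc_Yv.
\end{equation}
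For normalized solutions $\|u\|_{L^\infty(X)}$ lies between $\frac12\osc u$ and $\osc u$. We therefore estimate oscillations, and choose the additive constants freely.

\begin{lem}\label{lem:grad}
Let $\Lambda(k)$ be the largest measure of a projection of $\{y\in\bar Y:|v(y)|\geq k\}$ onto a coordinate axis. Then
\[
\int_X|\nabla u|^2dx\leq C\int_0^\infty\Lambda(k)\,dk.
\]
In particular, $\int_X|\nabla u|^2dx\leq C\osc_Yv$.
\end{lem}

\begin{proof}
Fix $x'$. The function $f_i:=\phi_i(\cdot,x')$ is the Legendre transform of
\[
\chi_i(t):=\min\{\psi_i(t,y')-x'\cdot y':(t,y')\in\bar Y\},
\]
a bounded convex function on the projection $J$ of $\bar Y$ onto the first axis. We claim that
\begin{equation}\label{eq:oned}
\int_\R|f_1'-f_0'|^2\leq4\int_J|\chi_1-\chi_0|.
\end{equation}
(This is a one-dimensional analogue of an inequality of Darvas \cite{Da}.) Comparing both $f_i$ with the transform of $\max(\chi_0,\chi_1)$, we see that it suffices to prove \eqref{eq:oned} with the constant $2$ when $w:=f_1-f_0\geq0$. The derivative in $\tau$ of $\int_J(f_0+\tau w)^*dt$ is $-\int w\,d(f_0+\tau w)''$. Since $w$ is bounded and $w'$ vanishes at infinity, it follows that
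\[
2\int_J(\chi_0-\chi_1)=\int w\,d(f_0''+f_1'')\geq\int w\,d(f_0''-f_1'')=\int|w'|^2.
\]
This proves the claim. Next, $|\chi_1-\chi_0|(t)$ is at most the maximum of $|v|$ on the slice of $\bar Y$ at $t$, and the integral of this maximum over $J$ is at most $\int\Lambda$. Integrate over $|x'|\leq R$ and repeat for the other coordinates.
\end{proof}

At points $y$ of differentiability put
\[
D_i(z;y):=\psi_i(z)-\psi_i(y)-\nabla\psi_i(y)\cdot(z-y)\geq0,\qquad \omega_\rho(y):=\max_{|z-y|\leq\rho}D_1(z;y).
\]

\begin{lem}\label{lem:omega}
For every Lipschitz function $F\geq0$ on $Y$ and every $\theta>0$,
\[
\int_Y\omega_{\theta F(y)}(y)\,dy\leq C\theta^2\|F^2\|_{W^{1,1}(Y)}.
\]
\end{lem}

\begin{proof}
The function $D_1(\cdot;y)$ is convex and nonnegative. So $\omega_\rho(y)$ is at most $2^n$ times its average over $B_{2\rho}(y)$. This average is half the average, over $|z|<2\rho$, of
\[
\Delta_z(y):=\psi_1(y+z)+\psi_1(y-z)-2\psi_1(y).
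\]
Let $\chi\geq0$ be Lipschitz on $Y$ and extend it by zero. By the trace theorem its total variation on $\R^n$ is at most $C\|\chi\|_{W^{1,1}(Y)}$. Thus
\[
\int\chi\Delta_z\,dy=\int\big(\chi(y)-\chi(y+z)\big)\big(\psi_1(y+z)-\psi_1(y)\big)dy\leq C|z|^2\|\chi\|_{W^{1,1}(Y)},
\]
and so $\int_Y\chi\,\omega_\rho\leq C\rho^2\|\chi\|_{W^{1,1}(Y)}$.

Fix a Lipschitz function $b\geq0$ that equals $1$ on $[1,2]$ and vanishes outside $[1/2,4]$. Apply the last inequality with $\chi=b(2^{-j}F)$ and $\rho=2^{j+1}\theta$. Its right-hand side is at most $C\theta^2$ times the integral of $F|\nabla F|+F^2$ over $\{2^{j-1}\leq F\leq2^{j+2}\}$. Summing over $j\in\Z$ gives the lemma.
\end{proof}

\subsection{Capacity}

For a compact set $E\subset\bar Y$, let $\capa(E)$ be the infimum of $\int_{\R^n}|\nabla H|$ over compactly supported Lipschitz functions with $H\geq1$ on $E$. Three properties will be used.
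\begin{enumerate}
\item[(C1)] $|E|^{1-1/n}\leq C\capa(E)$, by the Sobolev inequality.
\item[(C2)] The projection of $E$ onto a coordinate hyperplane has measure at most $\capa(E)$, by integration along lines.
\item[(C3)] If $H$ is Lipschitz on $\bar Y$ and $H\geq1$ on $E$, then $\capa(E)\leq C\|H\|_{W^{1,1}(Y)}$, by extension. In particular $\capa(E)\leq C$.
\end{enumerate}

\section{Proof of Theorems \ref{thm:general} and \ref{thm:stab} in the general case}\label{sec:general}

Choose the additive constant so that each of $\{v>0\}$ and $\{v<0\}$ has at most half the volume of $Y$. We estimate the positive part of $v$. The negative part is treated by exchanging $\mu_0$ and $\mu_1$. Since $\osc_Yv\leq2R\,d(Y)$, we may assume that $h$ is small.

Put $\epsilon:=h\,d(Y)$. At points $y\in Y$ where $\psi_0$ is differentiable, consider the convex \emph{section}
\[
S(y):=\{z\in\bar Y:D_0(z;y)\leq\epsilon\},\qquad\lambda(y):=\diam S(y).
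\]
It depends continuously on such $y$. For $k\geq0$ let
\[
E_k:=\{y\in\bar Y:v(y)\geq k\},\qquad A_k:=\{y:S(y)\subset E_k\}\subset E_k,\qquad P(k):=\capa(E_k).
\]

\subsection{The key analytic inequality}

\begin{prop}\label{prop:key}
Let $k\geq0$, $l\geq k+2\epsilon$ and $F:=(v-l)_+$. Then
\[
\|F^2\|_{W^{1,1}(Y)}\leq Ch\int_{A_k}\lambda\,d\nu+Ch^2|E_k|.
\]
\end{prop}

\begin{proof}
Glue the two optimal plans to a coupling of $\mu_0$ and $\mu_1$. This gives random points $y$ and $\tilde y$, both with law $\nu$, such that $|\nabla\psi_0(y)-\nabla\psi_1(\tilde y)|\leq h$ almost surely. For every $z\in\R^n$,
\begin{align*}
\psi_1(z)-\psi_1(\tilde y)&\geq\nabla\psi_1(\tilde y)\cdot(z-\tilde y),\\
\psi_0(z)-\psi_0(\tilde y)&=\nabla\psi_0(y)\cdot(z-\tilde y)+D_0(z;y)-D_0(\tilde y;y).
\end{align*}
Subtracting gives
\begin{equation}\label{eq:basic}
v(\tilde y)\leq v(z)+D_0(z;y)+h|z-\tilde y|-D_0(\tilde y;y).
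\end{equation}
Taking $z\in S(y)$ shows that
\begin{equation}\label{eq:inA}
v(\tilde y)>l\ \Longrightarrow\ y\in A_k.
\end{equation}

Next observe that
\[
v(z)+D_0(z;y)=v(y)+\nabla v(y)\cdot(z-y)+D_1(z;y).
\]
Moreover $h|y-\tilde y|-D_0(\tilde y;y)\leq h\lambda(y)$, because the left-hand side is negative unless $\tilde y\in S(y)$. Let $\rho:=\theta F(y)$, where $0<\theta\leq1/(2R)$. Apply \eqref{eq:basic} with $z=y$, and also with $z$ at distance $\rho$ from $y$ in the direction of $-\nabla v(y)$. We obtain
\[
v(\tilde y)\leq v(y)-G(y)+h\lambda(y),\qquad G:=\big(\rho|\nabla v|-\omega_\rho-h\rho\big)_+.
\]
Since $|\nabla v|\leq2R$ we have $0\leq G\leq F$. Distinguishing the cases $v(\tilde y)>l$ and $v(\tilde y)\leq l$, and using \eqref{eq:inA}, we get
\[
F(\tilde y)\leq F(y)-G(y)+h\lambda(y)1_{A_k}(y).
\]
The expectations of $F(y)$ and $F(\tilde y)$ are equal. Hence
\[
\delta\int_YG\,dy\leq\int G\,d\nu\leq h\int_{A_k}\lambda\,d\nu.
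\]

Let $Q:=\|F^2\|_{W^{1,1}(Y)}$. As $F$ vanishes on half of $Y$, the Poincar\'e inequality gives $\int_YF|\nabla v|\geq cQ$. Also $h\theta F\leq\theta^2F^2+h^21_{E_k}$. By Lemma \ref{lem:omega},
\[
\int_YG\,dy\geq c\theta Q-C\theta^2Q-h^2|E_k|.
\]
It remains to fix a small $\theta$.
\end{proof}

\subsection{The size of the set of long sections}

Let $p:=(n-1)/(n-2)\in(1,\infty]$ be the exponent conjugate to $n-1$.

\begin{lem}\label{lem:needle}
If $n\geq3$, then for all $a>0$
\[
a\,\big|\{y\in A_k:\lambda(y)>a\}\big|^{1/p}\leq CP(k).
\]
If $n=2$, then $\lambda\leq CP(k)$ on $A_k$.
\end{lem}

\begin{proof}
For $n=2$ this follows from (C2), since $S(y)$ is a convex subset of $E_k$.

Let $n\geq3$, and let $V>0$ be the volume in question. Put $b:=a/(2\sqrt n)$. If $\lambda(y)>a$, some point of $S(y)$ differs from $y$ by more than $b$ in some coordinate. After permuting and reflecting the coordinates, we may assume that $S(t,y')$ meets the hyperplane $\{z_1=t+b\}$ for all $(t,y')$ in a subset of $A_k$ of volume at least $V/(2n)$. By Fubini's theorem this subset contains $\{t_0\}\times K$, for some $t_0$ and some compact $K\subset\R^{n-1}$ with $|K|\geq cV$.

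Put $t_\tau:=t_0+\tau b$. For $i=0,1$ define a finite convex function on $\R^{n-1}$ by
\[
\varphi_i(x'):=\max\{x'\cdot z'-\psi_0(t_i,z'):(t_i,z')\in\bar Y\},
\]
and let $\varphi_\tau:=(1-\tau)\varphi_0+\tau\varphi_1$. The set $B:=\nabla_{y'}\psi_0(\{t_0\}\times K)$ is compact and $K\subset\partial\varphi_0(B)$.

Let $y\in\{t_0\}\times K$ and $x'=\nabla_{y'}\psi_0(y)$. The set $\{t_i\}\times\partial\varphi_i(x')$ consists of the minimizers of $D_0(\cdot;y)$ on the slice of $\bar Y$ at $t_i$. Both slices meet $S(y)$, so all these minimizers lie in $S(y)$. By convexity,
\[
\{t_\tau\}\times\partial\varphi_\tau(x')\subset S(y)\subset E_k\qquad(0\leq\tau\leq1).
\]
Thus the slice of $E_k$ at $t_\tau$ contains $\partial\varphi_\tau(B)$. Adding a convex function can only increase the Monge-Amp\`ere measure \cite[Chapter 2]{Fi}, so
\[
|\partial\varphi_\tau(B)|\geq(1-\tau)^{n-1}|\partial\varphi_0(B)|\geq cV\qquad(0\leq\tau\leq1/2).
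\]
If $H$ is admissible for $\capa(E_k)$, the Sobolev inequality in $\R^{n-1}$ gives $\int|\nabla H(t_\tau,y')|\,dy'\geq cV^{1/p}$ for these $\tau$. Integrating in $t$ gives $\int|\nabla H|\geq cbV^{1/p}$.
\end{proof}

Let $L(k)$ be the largest measure of a projection of $E_k$ onto a coordinate axis. Since sections are convex,
\begin{equation}\label{eq:lambdaL}
\lambda\leq\sqrt n\,L(k)\leq C\quad\text{on }A_k.
\end{equation}

\begin{lem}\label{lem:thick}
If $k\geq0$, $s>0$ and $E_{k+s}\neq\emptyset$, then
\[
P(k)\geq cs^{n-1},\qquad P(k)\geq cs^{n-2}L(k+s).
\]
\end{lem}

\begin{proof}
Let $B_0\subset Y$ be a ball of radius $c$, and let $\tau:=s/(4R\,d(Y))\leq1/2$. Since $v$ is $2R$-Lipschitz, $E_k$ contains $(1-\tau)E_{k+s}+\tau B_0$. Project this set onto a coordinate hyperplane containing the axis that realizes $L(k+s)$, and use (C2) and Fubini's theorem.
\end{proof}

\subsection{Conclusion of the proof}

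Let $q'$ be the exponent conjugate to $q$. Apply Proposition \ref{prop:key} with $l=k+2s$, then (C3) with $H=F^2/s^2$, and H\"older's inequality. This gives
\begin{equation}\label{eq:rec}
s^2P(k+3s)\leq Ch\Big(\|\lambda\|_{L^{q'}(A_k,dy)}+|E_k|\Big)\qquad(k\geq0,\ s\geq\epsilon).
\end{equation}

\subsubsection{The case $q>n-1$}
Here $q'<p$. Lemma \ref{lem:needle} gives $\|\lambda\|_{L^{q'}(A_k)}\leq CP(k)|E_k|^{1/q'-1/p}$. By (C1) there is therefore $\kappa=\kappa(n,q)>0$ such that
\[
P(k+3s)\leq C_1hs^{-2}P(k)^{1+\kappa}.
\]
Let $P_0\leq C$ be a positive upper bound for $P$, and put
\[
s_j:=\epsilon+\big(2C_1h\,(2^{-j}P_0)^\kappa\big)^{1/2},\qquad k_0:=0,\qquad k_{j+1}:=k_j+3s_j.
\]
By induction $P(k_j)\leq2^{-j}P_0$. For some $j\leq C\log(1/h)$, Lemma \ref{lem:thick} then forces $E_{k_j+h}$ to be empty. Hence
\[
\sup_Yv\leq k_j+h\leq Ch\log(1/h)+Ch^{1/2}\leq Ch^{1/2}.
\]
Both estimates now follow from \eqref{eq:osc} and Lemma \ref{lem:grad}.

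\subsubsection{The case $q<n-1$ or $q=1$}
Put $\gamma:=p/q'<1$ if $q>1$, and $\gamma:=0$ if $q=1$. In both cases
\begin{equation}\label{eq:alpha}
2+(n-2)(1-\gamma)=1+\frac{n-1}{q}=\frac1\alpha.
\end{equation}
Interpolating between Lemma \ref{lem:needle} and \eqref{eq:lambdaL} gives
\begin{equation}\label{eq:interp}
\|\lambda\|_{L^{q'}(A_k)}\leq CP(k)^\gamma L(k)^{1-\gamma}.
\end{equation}

For the uniform estimate, use \eqref{eq:rec} and \eqref{eq:interp} at the level $k+s$, and bound $L(k+s)$ by Lemma \ref{lem:thick}. In view of \eqref{eq:alpha},
\[
P(k+4s)\leq C_2hs^{-1/\alpha}P(k)\qquad(\epsilon\leq s\leq1).
\]
With $s=(2C_2h)^\alpha$ the capacity is halved at each step. By Lemma \ref{lem:thick} the level set is empty after $C\log(1/h)$ steps. Thus $\sup_Yv\leq Ch^\alpha\log(1/h)$.

For the $H^1$-estimate, use $L\leq C$ in \eqref{eq:interp} and take $k=s$ in \eqref{eq:rec}. Then $P(4s)\leq Chs^{-2}P(s)^\gamma$ for $s\geq\epsilon$. It follows that
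\[
P(s)\leq C_3\,(h/s^2)^{1/(1-\gamma)}\qquad(s>0).
\]
Indeed, for large $C_3$ this holds when $s\leq4\epsilon$, because $P$ is bounded, and it passes from any $s\geq\epsilon$ to $4s$, because $\gamma<1$. Lemma \ref{lem:thick} and \eqref{eq:alpha} now give
\[
L(2s)\leq C\min\Big\{1,\ \big(hs^{-1/\alpha}\big)^{1/(1-\gamma)}\Big\}.
\]
Hence $\int_0^\infty L\leq Ch^\alpha$. The same holds for $-v$, and Lemma \ref{lem:grad} yields $\int_X|\nabla u|^2\leq Ch^\alpha$. \qed

\section{The log-concave case}\label{sec:log}

In this section $g=e^{-V}$ with $V$ convex, and $d:=d(Y)$.

\begin{prop}\label{prop:exp}
If $m$ is a positive integer and $E\subset Y$ satisfies $\nu(E)>2^{-m}$, then
\[
\Big|\frac1{\nu(E)}\int_Ev\,d\nu-\int_Yv\,d\nu\Big|\leq7m\,d\,h.
\]
\end{prop}

This implies Theorem \ref{thm:logconcave} and the rest of Theorem \ref{thm:stab}. Indeed, given $y\in Y$ take $E=(1-h)y+hY$. Then $\nu(E)\geq\delta|Y|h^n$, and $|v-v(y)|\leq2Rdh$ on $E$. So $\osc_Yv\leq Ch\log(1/h)$, and Lemma \ref{lem:grad} gives the $H^1$-estimate.

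\subsection{Reduction to a linear problem}

We use the following regularity theorem. Suppose that two probability measures have smooth positive densities on the closures of smooth uniformly convex domains. Then the Brenier potential is smooth up to the boundary, and its gradient is a diffeomorphism between the closures \cite{Ca,Ur}. If the target density depends smoothly on a parameter, then the normalized potential is a $C^1$-function of the parameter with values in $C^2$ \cite{GSS}.

Let $(x,\tilde x)$ be a coupling of $\mu_0$ and $\mu_1$ with $|x-\tilde x|\leq h$, and let $\mu_t$ be the law of $(1-t)x+t\tilde x$. Replace $\mu_t$ by
\[
(1-\eta)\,\mu_t*\rho_\eta+\eta\,|B|^{-1}1_B\,dx,\qquad B:=B_{R+1}(0),
\]
where $\rho_\eta$ is a mollifier of radius $\eta<1$. The new densities are smooth and positive on $[0,1]\times\bar B$, and
\begin{equation}\label{eq:speed}
\Big|\frac d{dt}\int w\,d\mu_t\Big|\leq h\int|\nabla w|\,d\mu_t\qquad(w\in C^1(\bar B)).
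\end{equation}
Also replace $Y$ by an exhaustion by smooth uniformly convex domains and $V$ by mollifications, and renormalize $\nu$. The resulting Brenier potentials are $(R+1)$-Lipschitz. By compactness and uniqueness, those for $t=0,1$ converge to $\psi_0$ and $\psi_1$ modulo constants. So it is enough to prove Proposition \ref{prop:exp} for the smooth data.

Fix $t$. Put $A:=(\nabla^2\psi_t)^{-1}$ and $\Div_\nu j:=\Div j-\nabla V\cdot j$. For $f\in L^2(\nu)$ of mean zero, let $j_f:=A\nabla W$, where $W\in H^1(Y)$ is a weak solution of the Neumann problem
\[
-\Div_\nu(A\nabla W)=f\ \text{ in }Y,\qquad A\nabla W\cdot\mathbf n=0\ \text{ on }\partial Y.
\]
If $f$ is smooth on $\bar Y$, so is $W$. Writing $W=w\circ\nabla\psi_t$ we then have $j_f=(\nabla w)\circ\nabla\psi_t$. Keeping $w$ fixed, differentiate $\int w\,d\mu_t=\int w(\nabla\psi_t)\,d\nu$ in $t$. The derivative is $\int j_f\cdot\nabla\dot\psi_t\,d\nu=\int f\dot\psi_t\,d\nu$. By \eqref{eq:speed},
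\begin{equation}\label{eq:dual}
\Big|\int f\dot\psi_t\,d\nu\Big|\leq h\|j_f\|_{L^1(\nu)}.
\end{equation}
By density this holds for all $f\in L^2(\nu)$ of mean zero.

\subsection{The $L^2$-estimate}

The next lemma is the linearized form of \cite[Theorem 1.4]{LM}, up to the constant. We include the short Bochner argument.

\begin{lem}\label{lem:bochner}
$\|j_f\|_{L^2(\nu)}\leq3d\,\|f\|_{L^2(\nu)}$.
\end{lem}

\begin{proof}
We may assume that $f$ is smooth. Write $j=j_f$. The matrix $Dj=\nabla^2w\,\nabla^2\psi_t$ has real eigenvalues. Hence
\[
\Div_\nu\big((j\cdot\nabla)j\big)=-j\cdot\nabla f+\tr\big((Dj)^2\big)+\nabla^2V(j,j)\geq-j\cdot\nabla f.
\]
On $\partial Y$ the field $j$ is tangent, so $((j\cdot\nabla)j)\cdot\mathbf n\leq0$ by the convexity of $Y$. Multiply the inequality by $d^2-|y|^2\geq0$ and integrate by parts on both sides. This gives
\[
2\int(y\cdot j)f\,d\nu-2\int|j|^2d\nu\geq-\int(d^2-|y|^2)f^2d\nu-2\int(y\cdot j)f\,d\nu.
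\]
Thus $2\|j\|^2\leq4d\|j\|\|f\|+d^2\|f\|^2$, which implies the lemma.
\end{proof}

\subsection{Partial balayage and conclusion of the proof}

\begin{lem}\label{lem:sweep}
Let $a\geq2$ and let $f\leq2a$ be a probability density with respect to $\nu$. Then there is a probability density $\tilde f\leq a$ with $\|j_{f-\tilde f}\|_{L^1(\nu)}\leq7d$.
\end{lem}

\begin{proof}
For $\sigma>0$ let $\Phi$ be a primitive of $a\min(s_+/\sigma,1)$. The convex functional
\[
\int\Big(\tfrac12A\nabla W\cdot\nabla W+\Phi(W)-fW\Big)d\nu
\]
is coercive on $H^1(Y)$. This follows from the Jensen and Poincar\'e inequalities, because $\Phi(s)-s\to\infty$ as $|s|\to\infty$. Let $W$ be a minimizer and put $\tilde f:=\Phi'(W)\in[0,a]$. The Euler-Lagrange equation says that $\int\tilde f\,d\nu=1$ and that $j:=A\nabla W$ equals $j_{f-\tilde f}$.

On $\{W\geq\sigma\}$ we have $\tilde f=a$, so this set has $\nu$-measure at most $1/a$. Moreover $\|f-\tilde f\|^2_{L^2(\nu)}\leq3a$. By Cauchy-Schwarz and Lemma \ref{lem:bochner},
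\[
\int_{\{W\geq\sigma\}}|j|\,d\nu\leq3\sqrt3\,d.
\]
Testing the equation with $\min(W,\sigma)$ gives $\int_{\{W<\sigma\}}A\nabla W\cdot\nabla W\,d\nu\leq\sigma$. So the integral of $|j|$ over $\{W<\sigma\}$ is at most $(\sigma\sup\|A\|)^{1/2}$, which is less than $d$ for small $\sigma$.
\end{proof}

Start with $f=1_E/\nu(E)\leq2^m$ and apply Lemma \ref{lem:sweep} $m-1$ times. We reach a probability density $f_*\leq2$, for which $\|j_{f_*-1}\|_{L^1(\nu)}\leq3d$ by Lemma \ref{lem:bochner}. By linearity $\|j_{f-1}\|_{L^1(\nu)}\leq7md$. Inserting this in \eqref{eq:dual} and integrating over $t\in[0,1]$ proves Proposition \ref{prop:exp}. \qed

\section{Sharpness of the exponents}\label{sec:sharp}

In this section the constants are independent of $h$ and $N$, and $\one:=(1,\dots,1)$.

\subsection{Two reductions}

First we show that it is enough to find examples for Theorem \ref{thm:stab}.

\begin{lem}\label{lem:grid}
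Let $\mu_0,\mu_1$ be supported in $B_R(0)$, with $W_\infty(\mu_0,\mu_1)<h/((n+1)\sqrt n)$, and let $X=B_{R+2}(0)$. There are two measures on $X$ with the same masses in the cubes of the uniform grid, whose solutions differ by at least $\osc u/(n+1)$ in oscillation. There are also two such measures whose solutions differ by at least $\|u\|_{H^1(B_R(0))}/(n+1)$ in $H^1(X)$.
\end{lem}

\begin{proof}
For $0\leq j\leq n$ let $\mathcal G_j$ be the grid translated by $jh\one/((n+1)\sqrt n)$. Consider a pair $(x,\tilde x)$ in a coupling that realizes $W_\infty$. In each coordinate the pair is separated by at most one of these grids. So there is a first index $J=J(x,\tilde x)$ such that both points lie in one cube of $\mathcal G_J$.

Let $\mu^{(j)}$ be the law of the point that equals $\tilde x$ if $J<j$, and $x$ otherwise. Then $\mu^{(0)}=\mu_0$ and $\mu^{(n+1)}=\mu_1$, while $\mu^{(j)}$ and $\mu^{(j+1)}$ agree on the cubes of $\mathcal G_j$. Select $j$ by the triangle inequality and translate $\mathcal G_j$ back.
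\end{proof}

Two such measures have the same $\phi_h$, so one of them has at least half the stated error.

Second, we describe how to choose $g$ so that two given polyhedral functions become Brenier potentials of nearby measures. Let $\psi_0=\max_i\ell_i$ and $\psi_1=\max_i\tilde\ell_i$, where each family consists of finitely many distinct affine functions. Let $V_i$ and $\tilde V_i$ be the cells in $Y$ on which the $i$-th function is maximal. Suppose that a directed graph on the index set, and numbers $m_{ij}$ vanishing off its edges, satisfy
\begin{equation}\label{eq:flow}
|V_i\cap\tilde V_j|\geq a_0\ \text{ on each edge }i\to j,\qquad0\leq m_{ij}\leq b_0,\qquad\sum_j(m_{ij}-m_{ji})=|\tilde V_i|-|V_i|.
\end{equation}
For each edge choose $U_{ij}\subset V_i\cap\tilde V_j$ of volume $a_0$, and set
\begin{equation}\label{eq:g0}
g_0:=1+\sum a_0^{-1}m_{ij}1_{U_{ij}},\qquad g:=g_0\Big/\int_Yg_0.
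\end{equation}
Then $1\leq g_0\leq1+b_0/a_0$, and $\nu(V_i)=\nu(\tilde V_i)$ for all $i$. Consequently the measures $\mu_0:=(\nabla\psi_0)_*\nu$ and $\mu_1:=(\nabla\psi_1)_*\nu$ satisfy
\[
W_\infty(\mu_0,\mu_1)\leq\max_i|\nabla\ell_i-\nabla\tilde\ell_i|.
\]

\subsection{Bounded densities}

We prove part (1) of Theorem \ref{thm:sharp}. It suffices to treat $n=2$. In higher dimensions, multiply $Y$ by a cube and let $\psi_0$ and $\psi_1$ be independent of the new variables. Then so is $u$.

Let $Y=(-1,2)^2$, let $N$ be large and even, and put $\tau=1/N$, $a=1/20$ and $b=a/10$. Set $\ell_0=\tilde\ell_0=0$ and, for $1\leq i\leq N$,
\[
\ell_i-\ell_{i-1}=\tau(y_1-i\tau),\qquad\tilde\ell_i-\tilde\ell_{i-1}=\tau\Big(y_1-i\tau+a\tau\big(1+2(-1)^iy_2\big)\Big).
\]
Because the signs alternate, $|\nabla\tilde\ell_i-\nabla\ell_i|\leq2a\tau^2$. Also $|\tilde\ell_i-\ell_i|\leq C\tau$ on $Y$, and $\tilde\ell_N=\ell_N+a\tau$. Add two more indices, $O$ and $*$, with
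\[
\ell_O=y_2-1,\quad\tilde\ell_O=\ell_O+\frac{a\tau}2,\qquad\ell_*=\frac{\ell_O}2-b\tau\Big(y_1+\frac12\Big),\quad\tilde\ell_*=\frac{\tilde\ell_O}2-b\tau\Big(y_1+\frac14\Big).
\]
The following edges satisfy $|V_i\cap\tilde V_j|\geq c\tau$.
\begin{itemize}
\item The edges $i-1\to i$ and $i\to i-1$. The wall $\{y_1=i\tau\}$ is displaced by at most $\tau/4$ and is tilted about the height $y_2=\pm1/2$. The cells $O$ and $*$ do not meet $\{|y_2|<0.9\}$.
\item The edges $0\to*$ and $*\to O$. The cells $V_*$ and $\tilde V_*$ are the disjoint triangles
\[
|y_2-1|\leq-2b\tau(y_1+\tfrac12),\qquad|y_2-1+\tfrac{a\tau}2|\leq-2b\tau(y_1+\tfrac14),
\]
and $V_*\subset\tilde V_O$, $\tilde V_*\subset V_0$.
\item The edge $O\to N$. Over $1.1<y_1<1.4$ the wall $\{y_2=1+\ell_N\}$ is raised by $a\tau/2$.
\end{itemize}
In this graph every vertex can be reached from every other. For all $i\neq j$, send the amount $|V_i\cap\tilde V_j|$ along a shortest directed path from $j$ to $i$. The resulting flow $m$ satisfies the balance condition in \eqref{eq:flow}. Among the cells $0,\dots,N$ only consecutive ones exchange area. Each such exchange is $O(\tau)$ and uses a single edge. The exchanges involving $O$ or $*$ have total area $O(\tau)$. So \eqref{eq:flow} holds with $a_0=c\tau$ and $b_0=C\tau$. This gives
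\[
c\leq g\leq C,\qquad W_\infty(\mu_0,\mu_1)\leq\tau^2.
\]

The function $v$ takes the values $0$ and $a\tau$, so $\osc u\geq a\tau$. Let $T$ be the triangle with vertices $(0,0)$, $(0,1)$ and $(-b\tau,1/2)$. It is the subgradient of $\psi_0$ at the apex of $V_*$, and also the subgradient of $\psi_1$ at the apex of $\tilde V_*$. Hence $|\nabla u|\geq1/4$ on $T$, and $\int_T|\nabla u|^2\geq c\tau$. Take $\tau^2$ comparable to a small multiple of $h$ and apply Lemma \ref{lem:grid}. \qed

\begin{rem}
In this example $|\nabla v|\geq1/2$ on $V_*$, so $\|\nabla v\|_{L^2(\nu)}\geq cW_\infty^{1/4}$. Thus the exponent $1/4$ of \cite{Me} cannot be improved uniformly over densities bounded above and below on a square, whichever Wasserstein distance is used.
\end{rem}

\subsection{Unbounded densities and Whitney's example}

We prove part (2). Let $m:=n-1\geq2$. We use Assouad's theorem \cite[Section 4]{As}: if $k$ is an integer and $1<\beta<k$, there is a curve $\Gamma:[0,1]\to[1,2]^k$ with
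\[
c|s-s'|^{1/\beta}\leq|\Gamma(s)-\Gamma(s')|\leq C|s-s'|^{1/\beta}.
\]
In general we take $k=2$ and $\beta$ close to $2$, so that $\Gamma$ can be a von Koch curve. If $q=1$ and $n\geq4$ we take $k=3$ and $\beta=2$.

\subsubsection*{A Whitney function on the lattice}
For large $N$, let $Z$ be the set of $z\in\Z^k$ such that $|z-N\Gamma(s_z)|_\infty\leq1/2$ for some $s_z$. It is connected by nearest neighbor edges, and $\#Z\leq CN^\beta$. Put $f(z):=c_0N^\beta s_z$, with $c_0\leq1$ small. Since $\beta\leq2$ and distinct lattice points are at distance at least $1$,
\[
|f(z)-f(w)|\leq|z-w|^2,\qquad0\leq f\leq N^2,\qquad\osc_Zf\geq cN^\beta.
\]
Regard $Z$ as a subset of $\R^k\subset\R^m$, and let $\varepsilon_z=\pm1$ according to the parity of $z\cdot\one$.

\subsubsection*{The potentials}
Let $Y=(-2,30)\times(0,1)^m$, and let $a$ be a small constant. Put
\[
r:=N^{-2q/m},\qquad h:=ar/N^2,\qquad\zeta:=y'/r+t\one\in\R^m.
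\]
Then $r$ is comparable to $h^{q/(q+m)}=h^\alpha$. Define affine functions of $y=(t,y')$ by
\begin{align*}
\ell_z&=r\Big(\frac{z\cdot\zeta}N-\frac{|z|^2}{2N^2}\Big),&\tilde\ell_z&=\ell_z+h\big(f(z)+2\varepsilon_z(t+1)\big),\\
\ell_O&=r(4\,\zeta\cdot\one-20m),&\tilde\ell_O&=\ell_O+v_O.
\end{align*}
Their gradients are bounded and change by at most $2h$. Since $|\tilde\ell_z-\ell_z|\leq r$ on $Y$, we can by continuity choose the constant $v_O\in[-r,r]$ so that $|\tilde V_O|=|V_O|$.

All coordinates of $\zeta$ are at least $t\geq-2$ on $\bar Y$. Therefore
\begin{equation}\label{eq:dom}
x'\cdot\zeta\leq3\,\zeta\cdot\one+7m\qquad\text{for }x'\in[-1/2,3]^m.
\end{equation}
So the index $O$ is maximal, in both families, wherever $\zeta\cdot\one>28m$, and in particular for $t>28$. The other cells lie in $\{|\zeta|\leq C\}$ and have total volume at most $Cr^m$. On the other hand, the region $\{-2<t<0,\ \zeta\in[0,3]^m\}$ lies in $Y$, and there $\ell_O<\ell_z-2r$ for all $z$. In this region the $V_z$ are the Voronoi cells of $Z/N$ in the variable $\hat\zeta:=(\zeta_1,\dots,\zeta_k)$.

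\subsubsection*{The density}
Let $z$ and $z^+$ be neighbors in $Z$. Consider the part of the region above where $\hat\zeta$ is within $1/(10N)$ of $(z+z^+)/(2N)$. There every other $w\in Z$ satisfies
\[
\ell_z-\ell_w\geq cr|z-w|^2/N^2,
\]
and the perturbation changes this difference by at most $5h|z-w|^2$. So for small $a$ only $z$ and $z^+$ can be maximal there, in either family. The wall between them is displaced, in the variable $\hat\zeta$, by
\[
\frac aN\big(f(z)-f(z^+)\pm4(t+1)\big).
\]
This is at least $a/N$ on one $t$-interval of length $1/2$, and at most $-a/N$ on another. Hence both $V_z\cap\tilde V_{z^+}$ and $V_{z^+}\cap\tilde V_z$ have volume at least $a_0:=cr^mN^{-k}$.

The numbers $|\tilde V_z|-|V_z|$ have sum zero, and the sum of their absolute values is at most $b_0:=Cr^m$. A flow on a spanning tree of $Z$ therefore satisfies \eqref{eq:flow}. The function \eqref{eq:g0} is at most $CN^k$, and it differs from $1$ on a set of volume at most $Cr^mN^{\beta-k}$. For both choices of $(k,\beta)$ this gives
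\[
\int_Yg_0^q\leq C+Cr^mN^{kq+\beta-k}\leq C.
\]
So $g\geq c$, $\|g\|_{L^q}\leq C$ and $W_\infty(\mu_0,\mu_1)\leq2h$.

\subsubsection*{The errors}
Choose $z\in Z$ with
\[
|hf(z)-v_O|\geq M:=crN^{\beta-2}.
\]
We have $v=hf(z)$ at the point $t=-1$, $\zeta=z/N$, and $v=v_O$ for $t>28$. Thus $\osc u\geq M$.

For $|x'-z/N|\leq1/2$ and $s\in\R$ let $x(s,x'):=(r\,x'\cdot\one+s,\ x')$. Then
\[
\phi_i\big(x(s,x')\big)=\max_{y\in\bar Y}\big(st+r\,x'\cdot\zeta-\psi_i(y)\big).
\]
By \eqref{eq:dom}, $r\,x'\cdot\zeta-\psi_i\leq r(28m-\zeta\cdot\one)$ on $\bar Y$. At $y'=0$ the same expression is at least $-Cr$, for every $t$. This has two consequences.
\begin{itemize}
\item All maximizers satisfy $|\zeta|\leq C$. So $u(x(0,x'))$ is $Cr$-Lipschitz in $x'$.
\item If $s=C_1r$ with $C_1$ large, all maximizers satisfy $t>28$. So $u(x(C_1r,x'))=-v_O$.
\end{itemize}
The point $x(0,z/N)$ is $\nabla\ell_z$, which is within $2h$ of $\nabla\tilde\ell_z$. There $u=-hf(z)+O(h)$. It follows that, whenever $|x'-z/N|\leq cM/r$, the function $u$ varies by at least $M/2$ on a segment of length $C_1r$ in the $x_1$-direction. By Cauchy-Schwarz, on a fixed ball,
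\[
\int|\nabla u|^2dx\geq c\Big(\frac Mr\Big)^m\frac{M^2}r\geq cr\,N^{(\beta-2)(m+2)}.
\]
For $\beta=2$ we have obtained the bounds $ch^\alpha$ and $ch^{\alpha/2}$. For $\beta$ close to $2$ they hold with the loss of a factor $h^\eta$. Consecutive values of $N$ give comparable values of $h$, so Lemma \ref{lem:grid} applies to every small mesh size. \qed

\subsection{Constant densities}

We prove part (3). If $Y$ is the unit cube, $\mu_0=\delta_0$ and $\mu_1=\delta_{he_1}$, then $|\partial_1u|=1$ on $\{0<x_1<h\}$. This gives the $H^1$-bound.

The logarithm comes from the unboundedness of second order Riesz transforms on $L^\infty(\R^2)$. As before, it suffices to take $n=3$. Let $Q=(-2,2)^2$, $Y=(0,1)\times Q$ and $Q_1=[-1,1]^2$. Put $S=\mathrm{diag}(1,-1)$ and $B_t=I+(t-\frac12)S$. For $\xi\in\R^2$ define
\[
\varphi^i(\xi):=\max_{y'\in\bar Q}\big(\xi\cdot y'-\tfrac12y'\cdot B_i^{-1}y'\big)\quad(i=0,1),\qquad\varphi^t:=(1-t)\varphi^0+t\varphi^1.
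\]
Then $\nabla^2\varphi^t=B_t$ near $Q_1$. The function $\psi_0(t,y'):=(\varphi^t)^*(y')$ is convex on $Y$, with Legendre transform
\[
\phi_0(x_1,\xi)=\max\{\varphi^0(\xi),\ x_1+\varphi^1(\xi)\}.
\]
The measure $\mu_0=(\nabla\psi_0)_*\nu$ is the image, under $\xi\mapsto(\varphi^0(\xi)-\varphi^1(\xi),\xi)$, of the compactly supported measure
\[
\sigma:=\frac1{|Q|}\Big(\int_0^1\det\nabla^2\varphi^t\,dt\Big)d\xi.
\]
The density of $\sigma$ is a positive constant on $Q_1$.

Let $\chi$ be a smooth cut-off function, supported in the interior of $Q_1$ and equal to $1$ near $0$. Put
\[
w:=\chi(\xi)\,(\xi_1^2-\xi_2^2)\log\big(|\xi|^2+h^{1/2}\big),\qquad a:=(\partial_1^2-\partial_2^2)w,\qquad b:=12\Delta w.
\]
Since $\xi_1^2-\xi_2^2$ is harmonic, $|b|\leq C$. Moreover $a(0)=2\log h$ and $|\nabla^2a|+|\nabla^2b|\leq Ch^{-1/2}$. For small $h$ the functions
\[
\tilde\varphi^t:=\varphi^t+h\big(a+(t-\tfrac12)b\big)
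\]
are therefore convex. They define $\psi_1$, $\phi_1$, $\mu_1$ and $\tilde\sigma$ in the same way.

The cofactor matrix of $B_t$ is $I-(t-\frac12)S$. Hence, on $Q_1$,
\[
\int_0^1\big(\det\nabla^2\tilde\varphi^t-\det\nabla^2\varphi^t\big)dt=h\Big(\Delta a-\frac1{12}(\partial_1^2-\partial_2^2)b\Big)+O(h^2\cdot h^{-1})=O(h),
\]
because the term in parentheses vanishes. The probability measures $\sigma$ and $\tilde\sigma$ thus agree outside $Q_1$, and on $Q_1$ their densities differ by $O(h)$. Matching them on the square by monotone rearrangement, first in $\xi_1$ and then conditionally in $\xi_2$, moves points by $O(h)$. The two graphs carrying $\mu_0$ and $\mu_1$ are Lipschitz and differ by $h|b|\leq Ch$. So $W_\infty(\mu_0,\mu_1)\leq Ch$.

Finally, $u=0$ for $\xi\notin Q_1$, while $u=h(a-b/2)$ when $x_1$ is sufficiently negative. Hence $\osc u\geq2h\log(1/h)-Ch$, and Lemma \ref{lem:grid} completes the proof of Theorem \ref{thm:sharp}. \qed

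\end{document}
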